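\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S^{N-1}}

\title[Short proofs for weighted Sobolev-type extremal problems]{Short proofs of a weighted Szeg\H{o}--Weinberger inequality\\ and of related results on extremal functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Brock, Chiacchio, Croce and Mercaldo proved that the ball maximizes the first nonzero Neumann eigenvalue with weight $|x|^\alpha$, $0<\alpha<N$, among origin-symmetric domains of given weighted measure. We prove this by truncating a single function of one variable. The proof uses no differential equation, special function or rearrangement, and it works for $-N/2<\alpha<N$. We also give short proofs of their three theorems on symmetry and symmetry breaking. Their remaining theorem, a formula for the eigenfunctions of the disk, is proved for $-1<\alpha<2$ and shown to fail for $\alpha$ near $-2$.

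\medskip
\noindent{\sl Key words: Szeg\H{o}--Weinberger inequality, power weights, Rayleigh quotient, symmetry breaking}\\
{\sl 2020 Mathematics Subject Classification: 35P15, 35B06, 49R05}
\end{abstract}
\maketitle

\section{Introduction}

This paper concerns the minimizers of Rayleigh quotients whose weights are powers of $|x|$. Our aim is to simplify the proofs of the results obtained by Brock, Chiacchio, Croce and Mercaldo in \cite{BCCM}.

The model cases are well understood. Smets, Su and Willem \cite{SSW} showed that the ground states of the H\'enon equation in a ball are not radial when the exponent of the weight is large. Gir\~ao and Weth \cite{GW} considered the unweighted Poincar\'e--Sobolev quotient on functions of mean zero in a ball. They proved that the minimizers have an axis of symmetry and that, in the plane and for large exponents, they are not odd.

Let $\Omega\subset\R^N$, $N\ge2$, be a bounded Lipschitz domain containing the origin, let $B$ be the open unit ball centered at the origin, and put $dm=|x|^\alpha dx$. For $p>1$ and $-N<\alpha<N(p-1)$, let $W^{1,p}(\Omega,m)$ be the space of functions which lie in $L^p(\Omega,m)$ together with their weak gradients, and let $W_0^{1,p}(\Omega,m)$ be the closure of $C_0^\infty(\Omega)$ in it. Whenever the denominator is finite and nonzero, set
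\[
R_{p,q,\alpha,\gamma}(v)=\frac{\int_\Omega|\nabla v|^p|x|^\alpha\,dx}{\left(\int_\Omega|v|^q|x|^\gamma\,dx\right)^{p/q}} .
\]
The two problems of \cite{BCCM} are
\begin{align*}
({\bf P}^D)\qquad&\inf\big\{R_{p,q,\alpha,\gamma}(v):\ v\in W^{1,p}_0(\Omega,m)\big\},\\
({\bf P}^M)\qquad&\inf\Big\{R_{2,q,\alpha,\alpha}(v):\ v\in W^{1,2}(\Omega,m),\ \int_\Omega v\,dm=0\Big\}.
\end{align*}
The introduction of \cite{BCCM} states five theorems. Our main object is the isoperimetric inequality, Theorem \ref{tSW}, but we treat all five and keep their numbering. In the first four $\Omega=B$; other balls centered at the origin follow by scaling. We write $p^*=Np/(N-p)$ if $p<N$ and $p^*=\infty$ otherwise. The upper bound $q_0$ imposed on $q$ in \cite{BCCM} never exceeds $p^*$.

\begin{theorem}\label{tD}
Let $\Omega=B$, $0\le\alpha<N(p-1)$ and $p<q<p^*$. For all sufficiently large $\gamma$, problem $({\bf P}^D)$ has minimizers, and none of them is radial.
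\end{theorem}

As in \cite{SSW,BCCM}, we compare radial functions with a bump near $\partial B$. In \cite{BCCM} the radial infimum is bounded by means of a change of variable, which needs $p<N+\alpha$, and a weighted embedding theorem. For $p=2$ and $\alpha=0$, a proof by Pohozaev's identity is given in \cite[Remark 5.1]{MM}. Here one application of H\"older's inequality suffices. It gives a pointwise bound like that of Ni \cite{Ni}, but one which vanishes at the boundary.

We turn to $({\bf P}^M)$. A function $u$ is \emph{foliated Schwarz symmetric} with respect to $P\in\Sp$ if $u(x)\ge u(y)$ whenever $|x|=|y|>0$ and $x\cdot P\ge y\cdot P$.

\begin{theorem}\label{tFS}
Let $\Omega=B$, $|\alpha|<N$ and $2\le q<2^*$. Each minimizer of $({\bf P}^M)$ is foliated Schwarz symmetric with respect to some $P\in\Sp$.
\end{theorem}

For this theorem we claim no new idea. The maximum principle argument of \cite{BWW} and \cite[Section 4]{GW} applies as it stands, and avoids the unique continuation theorem used in \cite{BCCM}.

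\begin{theorem}\label{tdisk}
Let $\Omega=B$ and $N=q=2$.
\begin{enumerate}
\item[(i)] Let $-1<\alpha<2$ and $\nu=\sqrt{1+\alpha^2/4}$, and let $k$ be the least positive root of $tJ_\nu'(t)=\frac\alpha2J_\nu(t)$, where $J_\nu$ is the Bessel function of the first kind. The infimum in $({\bf P}^M)$ is $k^2$, and every minimizer has the form
\[
u=\varphi(r)(A_1\cos\theta+A_2\sin\theta),\qquad \varphi(r)=r^{-\alpha/2}J_\nu(kr).
\]
Moreover $\varphi>0$ on $(0,1]$ and $\varphi'(1)=0$.
\item[(ii)] If $-2<\alpha\le-1.99$, every minimizer of $({\bf P}^M)$ is radial.
\end{enumerate}
\end{theorem}

In \cite[Theorem 1.3]{BCCM} the formula in (i) is asserted for all $|\alpha|<2$, with $k$ written as $\sqrt{2\lambda}$. Part (ii) shows that the range has to be reduced. We do not decide the case $-1.99<\alpha\le-1$.

\begin{theorem}\label{todd}
Let $\Omega=B$, $N=2$ and $-2<\alpha<0$. If $q$ is sufficiently large, no minimizer $u$ of $({\bf P}^M)$ satisfies $u\circ\tau=-u$ with $\tau$ an orthogonal map. In particular, $u$ is not odd in $x_2$.
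\end{theorem}

Following \cite{GW,BCCM}, we use half of an odd minimizer as a competitor. The estimate of Ren and Wei \cite{RW} and the auxiliary minimization problems of \cite{BCCM} are replaced by the fact that a planar $W^{1,2}$ function can be unbounded.

Finally, let $\mu_{1,\alpha}(\Omega)$ be the infimum in $({\bf P}^M)$ for $q=2$, and let $\Omega^\sharp$ be the ball centered at the origin with $m(\Omega^\sharp)=m(\Omega)$.

\begin{theorem}\label{tSW}
Let $N\ge2$ and $-N/2<\alpha<N$. Let $\Omega\subset\R^N$ be a bounded Lipschitz domain with $0\in\Omega$ and $\Omega=-\Omega$. Then $\mu_{1,\alpha}(\Omega)$ is attained and
\[
\mu_{1,\alpha}(\Omega)\le\mu_{1,\alpha}(\Omega^\sharp),
\]
with equality if and only if $\Omega=\Omega^\sharp$.
\end{theorem}

The range $0<\alpha<N$ is \cite[Theorem 1.5]{BCCM}. The unweighted inequality, which needs no symmetry, is due to Szeg\H{o} \cite{S} for simply connected planar domains and to Weinberger \cite{W} in general. Weinberger's method was carried over to other radial weights in \cite{CdB,BCdB} and, recently, in \cite{SWZ}. In this method one identifies the eigenfunctions of the ball and derives monotonicity properties from the equation for their radial factor. The closest argument to ours is that of Anoop, Bobkov and Dr\'abek \cite[Lemma 2.7 and Proposition 2.8]{ABD}, for unweighted domains with holes. They observed that it is enough to know that the radial factor increases.

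We keep Weinberger's form of the trial functions and the final comparison of \cite{ABD}. The new point is that neither the radial factor nor its monotonicity is needed: \emph{any} nonzero profile of nonpositive energy will do, once it is made constant beyond a suitable radius.

Section 2 contains three short lemmas. Theorems \ref{tD}--\ref{tSW} are proved in Sections 3--7, in that order. These five sections are independent of each other, so the whole proof of Theorem \ref{tSW} consists of Sections 2 and 7. No result of \cite{BCCM} is used.

\section{Preliminaries}

Throughout the paper $n=N+\alpha$, $\rho(r)=nr^{n-1}$, and $\sigma$ is the uniform probability measure on $\Sp$. Thus
\[
\frac1{m(B)}\int_Bf\,dm=\int_0^1\int_{\Sp}f(r\omega)\,d\sigma(\omega)\,\rho(r)\,dr .
\]
In this section $|\alpha|<N$. Then $L^2(\Omega,m)$ embeds in $L^1(\Omega)$, so $W^{1,2}(\Omega,m)$ is a Hilbert space. To check that a function belongs to it, one may compute the gradient in $\Omega\setminus\{0\}$, because almost every line parallel to a coordinate axis misses the origin.

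We use two classical facts. The first is Rellich's theorem: $W^{1,2}(U)$ embeds compactly in $L^2(U)$ if $U$ is a bounded Lipschitz open set. The second is the Poincar\'e inequality on the sphere,
\begin{equation}\label{sphere}
\int|\nabla_\omega f|^2\,d\sigma\ge(N-1)\int f^2\,d\sigma\qquad\text{if }\int f\,d\sigma=0,
\end{equation}
where equality holds only for restrictions of linear functions.

\subsection{An estimate along rays and existence of eigenfunctions}
Put $K(r,s)=\big|\int_r^s dt/\rho(t)\big|$. Fubini's theorem gives
\begin{equation}\label{K}
\int_0^1\!\!\int_0^1K(r,s)\rho(r)\rho(s)\,dr\,ds=2\int_0^1\frac{t^n(1-t^n)}{nt^{n-1}}\,dt=\frac1{n+2}.
\end{equation}
The following estimates are of a standard kind.

\begin{lemma}\label{lray}
If $g$ is locally absolutely continuous on $(0,1]$ and $\int_0^1(g')^2\rho<\infty$, then
\begin{equation}\label{ray}
(g(r)-g(s))^2\le K(r,s)\int_0^1(g')^2\rho .
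\end{equation}
If also $\int_0^1g\rho=0$, then $\int_0^1(g')^2\rho\ge2(n+2)\int_0^1g^2\rho$.
\end{lemma}

\begin{proof}
The first claim is the Cauchy--Schwarz inequality. For the second, integrate \eqref{ray} against $\rho(r)\rho(s)$ and use \eqref{K}.
\end{proof}

\begin{lemma}\label{lex}
The infimum $\mu_{1,\alpha}(\Omega)$ is attained and positive.
\end{lemma}

\begin{proof}
After a dilation, $\overline B\subset\Omega$. Let $v$ range over a bounded subset of $W^{1,2}(\Omega,m)$. For almost every $\omega$, inequality \eqref{ray} applies to $g(r)=v(r\omega)$ and gives $g(r)^2\le2g(s)^2+2K(r,s)\int_0^1(g')^2\rho$. Integrating against $\rho(s)\,ds\,d\sigma(\omega)$, we get
\[
\int v(r\omega)^2\,d\sigma\le C+C\int_0^1K(r,s)\rho(s)\,ds
\]
with $C$ independent of $v$. By \eqref{K} the right side is integrable against $\rho(r)$. Hence $\int_{\varepsilon B}v^2\,dm\to0$ as $\varepsilon\to0$, uniformly in $v$. Together with Rellich's theorem on $\Omega\setminus\varepsilon\overline B$, this shows that $W^{1,2}(\Omega,m)$ embeds compactly in $L^2(\Omega,m)$. So a weak limit of a normalized minimizing sequence is a minimizer. It is nonzero with mean zero, hence not constant, and $\mu_{1,\alpha}(\Omega)>0$.
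\end{proof}

\subsection{Mean and deviation on spheres}
Write
\[
\mu=\mu_{1,\alpha}(B),\qquad V(r)=\frac{N-1}{r^2}-\mu .
\]
A \emph{profile} is a locally absolutely continuous function $h$ on $(0,1]$ with $\int_0^1((h')^2+h^2/r^2)\rho<\infty$. Its \emph{energy} is
\[
E(h)=\int_0^1\big((h')^2+Vh^2\big)\rho .
\]
Let $u$ be any minimizer for $\mu$. Its mean and its standard deviation on the sphere of radius $r$ are
\[
g(r)=\int u(r\omega)\,d\sigma,\qquad w(r)=\|u(r\,\cdot)-g(r)\|_{L^2(\sigma)} .
\]
This splitting, and the linear test function used below, are familiar from the study of spectral gaps of radial measures; see \cite{Bo} and \cite[Lemma 3.2]{BJM}.

\begin{lemma}\label{lprof}
The function $w$ is a profile and $E(w)\le0$. If $\alpha>-N/2$, then $\mu<2(n+2)$ and $w\not\equiv0$.
\end{lemma}

\begin{proof}
The map $r\mapsto u(r\,\cdot)\in L^2(\sigma)$ is locally absolutely continuous on $(0,1]$. Hence so are $g$ and $w$, with $g'=\int\partial_ru\,d\sigma$ and $|w'|\le\|\partial_ru-g'\|_{L^2(\sigma)}$. By orthogonality and \eqref{sphere}, for almost every $r$,
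\[
\int u(r\omega)^2d\sigma=g^2+w^2,\qquad
\int|\nabla u(r\omega)|^2d\sigma\ge(g')^2+(w')^2+\frac{N-1}{r^2}\,w^2 .
\]
So $w$ is a profile and
\begin{equation}\label{split}
0=\frac1{m(B)}\int_B(|\nabla u|^2-\mu u^2)\,dm\ge\int_0^1\big((g')^2-\mu g^2\big)\rho+E(w).
\end{equation}
Since $g(|x|)$ has mean zero, the first term on the right is nonnegative by the definition of $\mu$. Thus $E(w)\le0$.

The test function $x_1$ gives $\mu\le N(n+2)/n$, which is less than $2(n+2)$ when $\alpha>-N/2$. If $w\equiv0$, then $u=g(|x|)$, and Lemma \ref{lray} would give $\mu\ge2(n+2)$.
\end{proof}

\section{Minimizers of $({\bf P}^D)$ are not radial for large $\gamma$}

\begin{proof}[Proof of Theorem \ref{tD}]
Write $R=R_{p,q,\alpha,\gamma}$. Positive constants $c,C$ will not depend on $\gamma$.

Let $v=f(|x|)\ne0$ belong to $W_0^{1,p}(B,m)$, normalized by $\int_0^1|f'|^ps^{n-1}ds=1$. Since $f(1)=0$, H\"older's inequality gives
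\[
|f(r)|^p\le(1-r)^{p-1}\int_r^1|f'|^p\,ds\le(1-r)^{p-1}r^{1-n}.
\]
Put $b=q(p-1)/p$ and let $\gamma\ge2q(n-1)/p$. Using $r\le e^{-(1-r)}$, we find
\[
\int_0^1|f|^qr^{\gamma+N-1}dr\le\int_0^1(1-r)^br^{\gamma/2}dr\le\int_0^\infty t^be^{-\gamma t/2}dt=C\gamma^{-b-1}.
\]
Therefore $R(v)\ge c\,\gamma^{p-1+p/q}$ for every radial $v\neq0$.

Now fix $0\ne\phi\in C_0^\infty(B)$ and put $v_\gamma(x)=\phi(\gamma(x-x_\gamma))$, where $|x_\gamma|=1-1/\gamma$ and $\gamma\ge4$. On the support of $v_\gamma$ we have $|x|^\alpha\le1$ and $|x|^\gamma\ge(1-2/\gamma)^\gamma\ge1/16$. Hence $R(v_\gamma)\le C\gamma^{p-N+Np/q}$. This exponent is smaller than the previous one by $(N-1)(1-p/q)>0$, so for large $\gamma$ no radial function is a minimizer.

It remains to check existence. For $v\in C_0^\infty(B)$, integration by parts gives
\[
n\int_B|v|^pdm=-p\int_B|v|^{p-2}v\,x\cdot\nabla v\,dm,
\]
so $\|v\|_{L^p(m)}\le\frac pn\|\nabla v\|_{L^p(m)}$. Thus normalized minimizing sequences are bounded in $W_0^{1,p}(B,m)$. The map $v\mapsto z=|x|^{1+\alpha/p}v$ is bounded from this space to $W_0^{1,p}(B)$, which embeds compactly in $L^q(B)$. For $\gamma\ge q(1+\alpha/p)$ we have $|v|^q|x|^\gamma\le|z|^q$. So the denominator of $R$ is sequentially weakly continuous, and the infimum is attained.
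\end{proof}

\section{Minimizers of $({\bf P}^M)$ are foliated Schwarz symmetric}

\begin{proof}[Proof of Theorem \ref{tFS}]
Let $\lambda\ge0$ be the infimum and $f(t)=|t|^{q-2}t$. A minimizer $u$ with $\int_B|u|^qdm=1$ is a weak solution of
\begin{equation}\label{EL}
-\operatorname{div}(|x|^\alpha\nabla u)=|x|^\alpha(\lambda f(u)+\kappa)\qquad\text{in }B\setminus\{0\}
\end{equation}
for some constant $\kappa$. The weight is smooth and positive there and $q<2^*$, so the usual bootstrap with interior $L^s$ and Schauder estimates \cite{GT} gives $u\in C^2(B\setminus\{0\})$. Choose $P\in\Sp$ such that $u(P/2)=\max_{|x|=1/2}u$.

Let $e$ be a unit vector with $e\cdot P>0$, let $\tau$ be the reflection in $e^\perp$, and let $B_e=\{x\in B:x\cdot e>0\}$. Define $U=\max(u,u\circ\tau)$ on $B_e$ and $U=\min(u,u\circ\tau)$ elsewhere. Then $U$ is locally Lipschitz in $B\setminus\{0\}$. At almost every pair of points $x,\tau x$, the two values of $(U,|\nabla U|)$ are those of $(u,|\nabla u|)$, possibly exchanged. So $U$ is a normalized minimizer too. In particular $U$ and $U\circ\tau$ are $C^2$ solutions of \eqref{EL} with a common constant. On $B_e$ the function $z=U-U\circ\tau=|u-u\circ\tau|$ therefore satisfies
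\[
-\operatorname{div}(|x|^\alpha\nabla z)=\lambda|x|^\alpha\big(f(U)-f(U\circ\tau)\big)\ge0 .
\]
By the strong maximum principle, $z\equiv0$ or $z>0$ in $B_e$. Since $u-u\circ\tau\ge0$ at $P/2\in B_e$, in both cases $u\ge u\circ\tau$ throughout $B_e$.

If $|x|=|y|$ and $x\cdot P>y\cdot P$, take $e=(x-y)/|x-y|$. Then $x\in B_e$ and $\tau x=y$, so $u(x)\ge u(y)$. The case $x\cdot P=y\cdot P$ follows by continuity.
\end{proof}

\section{Problem $({\bf P}^M)$ in the disk for $q=2$}

Here $N=2$ and $n=2+\alpha$, and $u,g,w,\mu$ are as in Section 2.2.

\subsection{The formula for $\alpha>-1$}

\begin{proof}[Proof of Theorem \ref{tdisk}(i)]
Testing with $h(r)\cos\theta$ shows that $E(h)\ge0$ for every profile $h$. Hence both terms on the right of \eqref{split} vanish, and \eqref{split} is an equality. Since $\mu<2(n+2)$, Lemma \ref{lray} gives $g=0$. The equality case of \eqref{sphere} then gives $u=h_1(r)\cos\theta+h_2(r)\sin\theta$, where $h_1,h_2$ are profiles with $E(h_1)+E(h_2)=0$. So each $h_i$ minimizes $E$, and therefore solves
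\begin{equation}\label{ode}
r^2h''+(\alpha+1)rh'+(\mu r^2-1)h=0\quad\text{on }(0,1],\qquad h'(1)=0 .
\end{equation}
The solutions of the equation are $r^{-\alpha/2}(c_1J_\nu+c_2Y_\nu)(\sqrt\mu\,r)$. Near $0$, the Bessel functions $J_\nu(t)$ and $Y_\nu(t)$ behave like nonzero multiples of $t^\nu$ and $t^{-\nu}$, so a solution is a profile exactly when $c_2=0$. Since $u\ne0$, the boundary condition says that $\sqrt\mu$ is a root of $tJ_\nu'(t)=\frac\alpha2J_\nu(t)$.

Conversely, let $t$ be any positive root and $h=r^{-\alpha/2}J_\nu(tr)$. Integration by parts shows that $h(r)\cos\theta$ has Rayleigh quotient $t^2$; the boundary term at the origin is $O(r^{2\nu})$. Thus $\sqrt\mu=k$, and $h_1,h_2$ are multiples of $\varphi$.

Finally $|\varphi|$ also minimizes $E$, so it solves \eqref{ode} and is $C^1$. At a zero of $\varphi$ in $(0,1]$ we would then have $\varphi=\varphi'=0$, which is impossible. As $\varphi>0$ near $0$, it is positive on $(0,1]$.
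\end{proof}

\subsection{Radial minimizers for $\alpha$ near $-2$}

\begin{proof}[Proof of Theorem \ref{tdisk}(ii)]
Now $0<n\le0.01$. The test function $|x|^{3/2}-n/(n+3/2)$ gives
\[
\mu\le\frac{(n+3)(n+3/2)^2}{n+1}\le3(1.51)^2<6.85 .
\]
We bound $E$ from below by completing a square, as one does for Hardy's inequality. The function $\psi=2(1-r^3)$ satisfies
\[
\psi^2+r\psi'+(n-2)\psi=4r^6-10r^3+n\psi\le1+2n-7r^2\qquad\text{on }[0,1],
\]
because
\[
1-7r^2+10r^3-4r^6=(1-r)\big[r(1-2r)^2+(1-2r^2)^2+2r^2+4r^5\big].
\]
Using $2\psi ww'/r\le(w')^2+\psi^2w^2/r^2$, we obtain
\[
(r^{n-2}\psi w^2)'\le\Big((w')^2+\frac{1+2n}{r^2}\,w^2-7w^2\Big)r^{n-1}.
\]
Here $\psi(1)=0$. Also $r^{n-2}w^2\to0$ along some sequence $r\to0$, since $\int_0^1w^2r^{n-3}dr<\infty$. Integration gives
\[
\int_0^1\Big((w')^2+\frac{w^2}{r^2}\Big)\rho\ge\frac7{1+2n}\int_0^1w^2\rho\ge6.86\int_0^1w^2\rho .
\]
Since $E(w)\le0$ and $\mu<6.85$, it follows that $w\equiv0$. So $u$ is radial.
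\end{proof}

\begin{remark}
For $\alpha<0$, the only radial solution retained in \cite[Section 5]{BCCM} is $r^{-\alpha/2}J_{|\alpha|/2}(tr)$. This omits $r^{-\alpha/2}J_{\alpha/2}(tr)$, which is smooth at the origin and has finite energy.
\end{remark}

\section{Minimizers of $({\bf P}^M)$ in the disk are not odd for large $q$}

\begin{proof}[Proof of Theorem \ref{todd}]
Take all norms with respect to the probability measure $m/m(B)$. This does not change the minimizers. Let $\Lambda_q$ be the infimum of $\|\nabla v\|_2^2/\|v\|_q^2$ over functions of mean zero. Cut off $\log\log(1/|x-x_0|)$ near a point $x_0\in B\setminus\{0\}$ and subtract the mean. The resulting function $z$ lies in $W^{1,2}(B,m)$ and in every $L^q$ with $q<\infty$, and it is unbounded. Hence
\[
\Lambda_q\le\|\nabla z\|_2^2/\|z\|_q^2\to0\qquad\text{as }q\to\infty .
\]

Let $u$ be a minimizer with $\|u\|_q=1$ and $u\circ\tau=-u$. Then $\|u^+\|_q=2^{-1/q}$ and $\|\nabla u^+\|_2^2=\Lambda_q/2>0$. The mean $t$ of $u^+$ satisfies $0\le t\le\|u\|_2\le(\Lambda_q/\mu)^{1/2}$, where $\mu=\mu_{1,\alpha}(B)>0$ by Lemma \ref{lex}. Testing with $u^+-t$ gives $\Lambda_q\|u^+-t\|_q^2\le\Lambda_q/2$. Thus
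\[
2^{-1/2}\ge\|u^+-t\|_q\ge2^{-1/q}-(\Lambda_q/\mu)^{1/2}.
\]
The right side tends to $1$, so this is impossible for large $q$.
\end{proof}

\section{The Szeg\H{o}--Weinberger inequality by truncation}

\begin{proof}[Proof of Theorem \ref{tSW}]
The infimum is attained by Lemma \ref{lex}. Since $\mu_{1,\alpha}(t\Omega)=t^{-2}\mu_{1,\alpha}(\Omega)$ and $(t\Omega)^\sharp=t\Omega^\sharp$, we may assume that $\Omega^\sharp=B$. Recall that $\mu=\mu_{1,\alpha}(B)$ and that $V(r)=(N-1)/r^2-\mu$ is strictly decreasing. Lemma \ref{lprof} provides a profile $w\not\equiv0$ with $E(w)\le0$.

\smallskip
\noindent{\sl Step 1: truncation.}
The continuous function $Vw^2$ is not identically zero and $\int_0^1Vw^2\rho\le0$, so it takes a negative value. It is nonnegative near $0$. Hence it attains a negative minimum over $(0,1]$ at some point $a$. For $r>0$ put
\[
G(r)=w(\min\{r,a\}),\qquad F=(G')^2+VG^2,\qquad c=V(1)\,w(a)^2 .
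\]
By the choice of $a$, and because $V$ is strictly decreasing and $w(a)\ne0$,
\begin{align*}
&c\le V(a)w(a)^2\le(w')^2+Vw^2=F&&\text{on }(0,a),\\
&c\le F=V\,w(a)^2\le V(a)w(a)^2\le(w')^2+Vw^2&&\text{on }(a,1),\\
&F=V\,w(a)^2<c&&\text{on }(1,\infty).
\end{align*}
Regarding $F$ and $G$ as radial functions on $\R^N$, we conclude that
\begin{equation}\label{F}
\int_BF\,dm\le m(B)E(w)\le0,\qquad F\ge c\ \text{ a.e. in }B,\qquad F<c\ \text{ outside }\overline B .
\end{equation}

\smallskip
\noindent{\sl Step 2: comparison.}
The functions $v_i=G(|x|)\,x_i/|x|$, $1\le i\le N$, satisfy
\[
\sum_iv_i^2=G^2,\qquad\sum_i|\nabla v_i|^2=(G')^2+\frac{N-1}{|x|^2}\,G^2 .
\]
They belong to $W^{1,2}(\Omega,m)$ because $w$ is a profile. They have mean zero because they are odd and $\Omega=-\Omega$. Summing the inequalities $\mu_{1,\alpha}(\Omega)\int_\Omega v_i^2\,dm\le\int_\Omega|\nabla v_i|^2dm$, and then using $m(\Omega\setminus B)=m(B\setminus\Omega)$, we obtain
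\begin{align*}
\big(\mu_{1,\alpha}(\Omega)-\mu\big)\int_\Omega G^2\,dm&\le\int_\Omega F\,dm\\
&=\int_BF\,dm+\int_{B\setminus\Omega}(c-F)\,dm+\int_{\Omega\setminus B}(F-c)\,dm .
\end{align*}
By \eqref{F} all three terms on the right are nonpositive. If $m(\Omega\setminus B)>0$, the last one is negative, and so $\mu_{1,\alpha}(\Omega)<\mu$. Otherwise the open sets $\Omega$ and $B$ differ by a null set and thus have the same closure. A Lipschitz domain is the interior of its closure, so $\Omega=B$, and equality holds.
\end{proof}

We close by comparing this proof with the one in \cite{BCCM}, which follows Weinberger's. That proof has four main ingredients.
\begin{enumerate}
\item Attainment rests on Horiuchi's weighted embedding theorem. Here it follows from \eqref{ray} and the unweighted Rellich theorem.
\item The radial and nonradial eigenvalues of the ball are ordered by separating variables and comparing zeros of Bessel functions. For other weights this is done by Wronskian comparisons \cite{BCdB,SWZ}. Here it is the inequality $N(n+2)/n<2(n+2)$, which again comes from \eqref{ray}.
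\item One needs the radial factor $f$ of the eigenfunctions to increase and $(f')^2+(N-1)f^2/r^2$ to decrease. The method of \cite{ABD} removes the second requirement. Truncation at $a$ removes the first as well, and with it the differential equation.
\item The numerator and the denominator are estimated separately by weighted rearrangements. Here, as in \cite{ABD}, one function is compared with one constant.
\end{enumerate}
According to \cite[Remark 7.1]{BCCM}, numerical evidence suggests that the second monotonicity in (3) can fail for $\alpha<0$. Our proof does not use it, which is why it extends to $\alpha>-N/2$.

\end{document}
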